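# Federated Learning with Dynamic Client Arrival and Departure: A Tight Optimality-Gap Bound with No Drift Term

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients join and leave a federated learning (FL) system, the optimal model moves, and existing tracking bounds charge for every move. We show that this charge can be avoided. Consider $G$ rounds with strongly convex losses, $S$ client types, and $K$ clients whose type is unknown to the server. We construct the initial model of each round so that, for every $N$, the total squared optimality gap is at most the approximation error of the best $N$ models in hindsight, plus $O(SN\log G+K\log S)$, plus an unavoidable sampling term. The bound does not depend on how often or how far the optimum moves, on the model dimension, or on smoothness. Each client still receives one model and returns one update per round. We prove that $SN\log G+K\log S$ is optimal up to a constant factor for methods that observe aggregated gradients, once $G$ is polynomially large. The product $SN$ remains necessary when each client can be queried separately. These guarantees concern rounds and gradient evaluations; the server's computation is exponential.

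## 1 Introduction

In federated learning, a server trains a model by aggregating updates that clients compute on their own data. If the population of clients changes, a natural target in round $g$ is the minimizer $w^{(g)*}$ of the loss of the clients then present. Anonymous (n.d.) study this target in a model with finitely many client types. Their Theorem 1 bounds the optimality gap $\|w^{(g)}-w^{(g)*}\|$ of FedAvg by a recursion with four error terms: local training, gradient noise, heterogeneity, and the drift between consecutive optima.

**Challenges:** The drift term enters in every round, and no learning rate removes it. Reusing earlier models is an obvious remedy, and the same paper proposes a rule for doing so, without a guarantee. A guarantee faces two obstacles. First, exponentially many well-separated mixtures of types may appear, so the current population need not resemble any earlier one. Second, very different populations may share an optimum, but one noisy update does not reveal this. The server must learn the useful models while also learning when to use each of them.

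**Illustrative Example:** Divide $S$ disclosed types into two groups, unknown to the server. Types in one group share a minimizer but otherwise have unrelated losses. In each round, a fair coin selects a group, and an arbitrary subset of that group is active. FedAvg fixes its model before the coin is tossed, so its total squared gap is $\Omega(G)$. The active sets can also remain far apart for exponentially many rounds. Our bound on the total squared gap is $O(S\log G)$, apart from sampling error.

**Contributions:**

- We replace the drift term by the error of approximating the optima with $N$ models (Theorem 1). The price is linear in both $S$ and $N$, and the bound holds on every window of rounds. For fixed local datasets, it holds with high probability even when participation reacts to past models.
- We deduce rates whose exponent depends on the dimension of the set of optima rather than on the number of types. The same algorithm recovers the usual path-length rate up to a logarithm (Corollary 1).
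- We prove matching lower bounds, including both logarithms under aggregated feedback (Theorem 2).

## 2 Related Work

Ruan et al. (2021) analyze the shift caused by an arriving or departing client, and Rizk et al. (2020) study FL with a drifting optimum. Stochastic tracking under a drift bound is treated by Cutler et al. (2023) and Sahu et al. (2026), and client-specific drift by Dorn et al. (2026). For strongly convex losses and path length $V$, the optimal dynamic regret has order $G^{1/3}V^{2/3}$, up to logarithmic and dimensional factors (Baby & Wang, 2022). These bounds grow linearly in $G$ if the optimum jumps in every round. Bounds for recurring experts also pay for each switch (Bousquet & Warmuth, 2002). A later version of the paper we build on gives a nonconvex stationarity bound and leaves its warm-start rule unanalyzed (Chang et al., arXiv:2410.05662).

A second approach treats the mixture of types as a context and competes with Lipschitz maps from contexts to models (Hazan & Megiddo, 2007; Cesa-Bianchi et al., 2017). Faw et al. (2020) reuse SGD models across nearby mixtures. Such methods rely on covers of the context space, which can be exponential in $S$. Clustered FL also compares with several models, but has clients evaluate the candidates before choosing one (Ghosh et al., 2020; Mansour et al., 2020). We use no such evaluation.

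Our upper bound uses several established tools: sleeping experts (Freund et al., 1997), surrogate losses built from one gradient (van Erven & Koolen, 2016; Wang et al., 2019), follow-the-leader (Hazan et al., 2007), auxiliary iterates driven by noise (Nemirovski et al., 2009), and normalized aggregation (Wang et al., 2020). Selecting among solutions by linear scores is familiar in multi-objective planning (Roijers et al., 2013). Our contribution is to learn such a selector jointly with the models from federated updates, and to determine the cost of doing so. The lower bound combines Assouad's method (Tsybakov, 2009) with a binary search in the spirit of Littlestone (1988).

## 3 Dynamic FL with Client Arrival and Departure

**Probabilistic Modeling and Loss Functions:** Models lie in a compact convex set $\Omega\subset\mathbb R^M$, with Euclidean projection $\Pi$. Round $g\in[G]=\{1,\dots,G\}$, where $G\ge3$, has a finite nonempty client set $\mathbb K^{(g)}$. Client $k$ holds $D_k^{(g)}$ samples, and its local loss $F_k^{(g)}$ is the average of a differentiable loss $\ell(\cdot,z)$ over them. Put

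$$D^{(g)}=\sum_kD_k^{(g)},\qquad a_k^{(g)}=\frac{D_k^{(g)}}{D^{(g)}},\qquad F^{(g)}=\sum_ka_k^{(g)}F_k^{(g)},\qquad w^{(g)*}=\arg\min_\Omega F^{(g)}.$$

Each client has a type $\tau(k)\in[S]$, and type $\alpha$ has an unknown data distribution $q_\alpha$. The population counterparts are

$$f_\alpha=\mathbb E_{z\sim q_\alpha}\ell(\cdot,z),\qquad f^{(g)}=\sum_ka_k^{(g)}f_{\tau(k)}=\sum_\alpha p^{(g)}_\alpha f_\alpha,\qquad u^{(g)*}=\arg\min_\Omega f^{(g)},$$

where $p_\alpha^{(g)}$ is the total weight of type $\alpha$. Before choosing $w^{(g)}$, the server sees the identities and weights of the active clients. A client may disclose its type on first arrival, but need not.

**Local Model Training and Global Model Update:** Starting from $w^{(g)}$, client $k$ takes $e_k^{(g)}\ge1$ SGD steps with learning rate $\eta^{(g)}>0$ and reaches $w_k^{(g),\mathsf F}$. Each gradient is evaluated at the projection of the local iterate onto $\Omega$. This changes nothing when the iterates stay in $\Omega$, as the original analysis assumes. The server needs only the aggregate

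$$v^{(g)}=\sum_ka_k^{(g)}\,\frac{w^{(g)}-w_k^{(g),\mathsf F}}{\eta^{(g)}e_k^{(g)}}.\tag{1}$$

With a common step count $e$, FedAvg would broadcast $w^{(g)}-\eta^{(g)}e\,v^{(g)}$ next. We use the construction in Section 5 instead.

## 4 Convergence Analysis

**Assumption 1 (Strong Convexity and Bounded Gradient).** Every $F_k^{(g)}$ is $\mu$-strongly convex on $\Omega$, and $\|\nabla\ell(w,z)\|\le C$ for $w\in\Omega$. Stochastic gradients have norm at most $C$ and are conditionally unbiased for $\nabla F_k^{(g)}$.

**Assumption 2 (Data Model).** One of the following holds.

- *Sampled model.* The clients, types and dataset sizes are arbitrary but fixed in advance. Within each round, samples are independent, and those of client $k$ have law $q_{\tau(k)}$. Samples may be kept or refreshed between rounds.
- *Exact model.* We have $F_k^{(g)}=f_{\tau(k)}$. The active clients and their weights may depend on the entire past.

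The exact model includes any $S$ clients with fixed datasets: give each client its own type, with $q_\alpha$ its empirical distribution. Identities then disclose the types.

Write $R=C/\mu$. Strong monotonicity of the gradient gives $\mu\|x-y\|^2\le2C\|x-y\|$ on $\Omega$, so $\operatorname{diam}\Omega\le2R$. The symbol $\lesssim$ hides absolute constants unless stated otherwise.

**Definition 1 ($N$-Model Approximation Error).** For a window $I\subseteq[G]$ of consecutive rounds, let

$$A_N(I)=\min_{u_1,\dots,u_N\in\Omega}\ \sum_{g\in I}\ \min_{i\in[N]}\big[f^{(g)}(u_i)-f^{(g)}(u^{(g)*})\big].$$

Let $K_I$ count the distinct clients of undisclosed type that are active in $I$. For $I=[G]$, write $A_N$ and $K$.

The quantity $A_N(I)$ does not depend on the order of the rounds. It vanishes if the population optima take at most $N$ values. We call an instance *smooth* if each $f^{(g)}$ is $L$-smooth and $\nabla f^{(g)}(u^{(g)*})=0$, and then set $\kappa=L/\mu$. The first lemma relates excess loss to sampling error, mixtures and distances.

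**Lemma 1.** *For fixed $u\in\Omega$ and rounds $g,t$:*

1. *In the sampled model,*
$$\mathbb E[F^{(g)}(u)-F^{(g)}(w^{(g)*})]\le f^{(g)}(u)-f^{(g)}(u^{(g)*})+\frac{C^2}{2\mu D^{(g)}}.$$
2. $f^{(g)}(u^{(t)*})-f^{(g)}(u^{(g)*})\le\frac{C^2}{2\mu}\|p^{(g)}-p^{(t)}\|_1^2$.
3. *In a smooth instance, $f^{(g)}(u)-f^{(g)}(u^{(g)*})\le\frac L2\|u-u^{(g)*}\|^2$.*

*Proof:* See Appendix A. □

**Theorem 1.** *Under Assumptions 1 and 2, use the construction of Section 5 with learning rates satisfying*

$$\lambda_g:=\mu\eta^{(g)}\sum_ka_k^{(g)}(e_k^{(g)}-1)\le\frac1g.$$

*In the sampled model, for every window $I$ and every $N\ge1$,*

$$\begin{aligned}\sum_{g\in I}\mathbb E\|w^{(g)}-w^{(g)*}\|^2\le{}&\underbrace{\frac2\mu A_N(I)}_{(a)}+\underbrace{200R^2\big(1+S(N-1)\big)\log G}_{(b)}\\&+\underbrace{16R^2\,\mathbf 1\{N>1\}\,K_I\log S}_{(c)}+\underbrace{R^2\sum_{g\in I}\frac1{D^{(g)}}}_{(d)}.\end{aligned}\tag{2}$$

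*In the exact model, with probability at least $1-\delta$, inequality (2) holds without the expectation, simultaneously for all $I$ and $N$, with (d) replaced by $8R^2\log(1/\delta)$.*

*Proof:* See Appendix B. □

Term (a) replaces the drift. Switching among the $N$ models is free, and the algorithm does not need to know $N$. Term (b) pays for learning these models and when to use them. It also absorbs the whole effect of gradient noise and local training, and no separate heterogeneity term is needed. Term (c) charges each undisclosed client once, however often it returns. Term (d) is unavoidable: for $\ell(w,z)=(w-z)^2$ and $D$ fresh random signs, the empirical optimum has variance $1/D$ and is independent of $w^{(g)}$.

**Corollary 1.** *In the sampled model, let $D=\min_gD^{(g)}$, and define*

$$\mathcal E=\frac1{GR^2}\sum_{g=1}^G\mathbb E\|w^{(g)}-w^{(g)*}\|^2,\qquad \mathcal E_0=\frac1D+\frac{K\log S}G.$$

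*The same algorithm satisfies all of the following.*

1. *If the population optima take at most $N$ values, then $\mathcal E\lesssim SN\log G/G+\mathcal E_0$.*
2. *Suppose the instance is smooth and, for all $\varepsilon\in(0,1]$, its population optima can be covered by $(c_0/\varepsilon)^d$ balls of radius $R\varepsilon$. Then, with a constant depending on $c_0$ and $d$,*
$$\mathcal E\lesssim\kappa^{d/(d+2)}\left(\frac{S\log G}G\right)^{2/(d+2)}+\mathcal E_0.$$
3. *For every arrival and departure pattern, $\mathcal E\lesssim(\log G/G)^{2/(S+1)}+\mathcal E_0$.*
4. *With $V=\sum_g\|p^{(g+1)}-p^{(g)}\|_1$,*
$$\mathcal E\lesssim\left(\frac{V\log G}G\right)^{2/3}+\frac{\log G}G+\frac1D.$$
*In a smooth instance, one may instead take $V=\sqrt\kappa\sum_g\|u^{(g+1)*}-u^{(g)*}\|/R$.*

*Proof:* See Appendix C. □

Part 4 is the familiar path-length rate. Parts 1–3 remain informative when $V$ is proportional to $G$, where drift-based bounds give only a constant.

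For the lower bounds, consider arbitrary randomized algorithms. In each round, the algorithm sees the active clients, their weights and their disclosed types, and announces $w^{(g)}$. It then accesses the data only through one of the following:

- *Aggregated feedback:* the weighted average of one single-sample gradient per active client, at one point of its choice. Our algorithm with one local step belongs to this class.
- *Individual feedback:* $e$ single-sample gradients from each active client, at adaptively chosen points.

**Theorem 2.** *Fix $\mu,C>0$, $S\ge4$ and $N\ge2$. In each case below, every algorithm has an instance satisfying the stated bound. The instance obeys Assumption 1 and the exact model, is smooth with $\kappa=3$, has at most $S$ types, and has a pattern fixed in advance.*

1. *For each $\gamma\ge0$ there are $c,c'>0$, depending only on $\gamma$, such that the following holds. Under aggregated feedback, with at most $K$ undisclosed clients and $G\ge(SN(K+1))^{c'}$,*
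$$\sum_g\mathbb E\|w^{(g)}-w^{(g)*}\|^2\ge\frac\gamma\mu A_N+cR^2(SN\log G+K\log S).$$
2. *Under individual feedback, with all types disclosed and $G\ge SN^3$, there are at most $N$ distinct optima and*
$$\sum_g\mathbb E\|w^{(g)}-w^{(g)*}\|^2\gtrsim R^2SN/e.$$
3. *Under individual feedback, with all types disclosed and $G\ge S\ge4d$, the model dimension is $d$ and*
$$\mathcal E\ge\frac{c_d}e\left(\frac SG\right)^{2/(d+2)}.$$

*Proof:* See Appendix D, which also transfers these bounds to the sampled model. □

Thus the order of (b) and (c) cannot be improved under aggregated feedback, even if (a) is multiplied by an arbitrarily large constant. For bounded $e$ and $\kappa$, parts 1 and 2 of Corollary 1 are optimal up to a logarithm under individual feedback too.

## 5 Dynamic Initial Model Construction

**Motivation:** Fix models $u_1,\dots,u_N$. The best one for round $g$ minimizes $\sum_ka_k^{(g)}f_{\tau(k)}(u_i)$. Hence the whole sequence of best choices is determined by the clients' types and the $N\times S$ table $f_\alpha(u_i)$. The size of this description depends neither on the model dimension nor on the number of switches. We put a prior on such descriptions, and let each one learn its own models from the shared updates.

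**Routing Rules:** A rule $r=(s,N,\Theta,\hat\tau)$ is drawn from the following prior $\pi$.

- The starting round $s$ and the size $N$ are independent and uniform on $[G]$.
- The first row of the $N\times S$ table $\Theta$ is zero. Its other entries are independent and uniform on $\{-G,\dots,G\}$.
- The guessed type $\hat\tau(k)$ equals $\tau(k)$ if that is disclosed. Otherwise it is uniform on $[S]$, independently across clients.

In round $g\ge s$, the rule selects the label

$$i_r(g)=\arg\min_{i\in[N]}\sum_ka_k^{(g)}\Theta_{i,\hat\tau(k)},$$

with ties resolved by the smallest index.

**Archived Models:** Let $T_r(g)$ be the set of rounds $t\in[s,g-1]$ with $i_r(t)=i_r(g)$. The rule proposes

$$x_r^{(g)}=\Pi\Bigg(\frac1{|T_r(g)|}\sum_{t\in T_r(g)}\Big(w^{(t)}-\frac2\mu v^{(t)}\Big)\Bigg),\tag{3}$$

or a fixed point of $\Omega$ if $T_r(g)$ is empty.

**Weighting and Initial Model:** Set $\beta=\mu/(4C^2)$ and

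$$\phi_t(x)=\langle v^{(t)},w^{(t)}-x\rangle-\frac\mu4\|w^{(t)}-x\|^2,\qquad W_r^{(g)}=\exp\Big(\beta\sum_{t=s}^{g-1}\phi_t(x_r^{(t)})\Big),$$

where an empty sum is zero. The server broadcasts

$$w^{(g)}=\frac{\int_{s\le g}W_r^{(g)}x_r^{(g)}\,d\pi(r)}{\int_{s\le g}W_r^{(g)}\,d\pi(r)}.\tag{4}$$

Only finitely many clients have appeared, so these integrals are finite sums. Every rule is updated from the same vector $v^{(g)}$, and clients never evaluate the individual proposals.

## 6 Conclusion

With finitely many client types, the cumulative optimality gap is controlled by the number of models needed to serve the arriving populations, regardless of how the optimum moves among them. Under aggregated feedback and for polynomially large horizons, the cost of competing with $N$ models is $\Theta(SN\log G+K\log S)$.

The result has three limitations. Direct evaluation of (4) takes exponential time, and we do not know an efficient implementation. The bound uses only $C$, so it does not reflect unusually small gradient variance. Finally, it controls windows rather than single rounds. Some averaging is necessary, because an unseen type can arrive in the last round.

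## A Proof of Lemma 1

Let $x$ minimize a differentiable convex function $f$ over $\Omega$, let $F$ be $\mu$-strongly convex, and put $b=\nabla F(x)-\nabla f(x)$. For $y\in\Omega$, we have $\langle\nabla f(x),y-x\rangle\ge0$. Therefore

$$F(y)-F(x)\ge\langle b,y-x\rangle+\frac\mu2\|y-x\|^2\ge-\frac{\|b\|^2}{2\mu}.\tag{5}$$

For part 1, take $f=f^{(g)}$ and $F=F^{(g)}$. The vector $b$ is an average of $D^{(g)}$ independent centered vectors, each with second moment at most $C^2$. Hence $\mathbb E\|b\|^2\le C^2/D^{(g)}$. Combine (5) with

$$\mathbb E[F^{(g)}(u)-F^{(g)}(u^{(g)*})]=f^{(g)}(u)-f^{(g)}(u^{(g)*}).$$

For part 2, take $f=f^{(t)}$ and $F=f^{(g)}$, so that $\|b\|\le C\|p^{(g)}-p^{(t)}\|_1$. Part 3 is the smoothness inequality at a stationary point. □

## B Proof of Theorem 1

Let $\mathcal F_g$ contain everything up to the broadcast of $w^{(g)}$, including that round's datasets and step counts. Define $\bar v^{(g)}=\mathbb E[v^{(g)}\mid\mathcal F_g]$ and

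$$\psi_g(x)=\langle\bar v^{(g)}-v^{(g)},w^{(g)}-x\rangle-\frac\mu4\|w^{(g)}-x\|^2.$$

By (1), $v^{(g)}$ is a convex combination of stochastic gradients, so $\|v^{(g)}\|\le C$.

**Lemma 2 (Local Training).** *Almost surely, for all $u\in\Omega$,*

$$F^{(g)}(w^{(g)})-F^{(g)}(u)\le\phi_g(u)+\psi_g(u)+2\lambda_gC^2/\mu.$$

*Proof:* Drop the round index. The point $y$ at which client $k$ evaluates its gradient in step $h\in\{0,\dots,e_k-1\}$ satisfies $\|y-w\|\le h\eta C$. By strong convexity,

$$\begin{aligned}F_k(u)&\ge F_k(y)+\langle\nabla F_k(y),u-y\rangle+\frac\mu2\|u-y\|^2\\&\ge F_k(w)+\langle\nabla F_k(y),u-w\rangle+\frac\mu2\|u-w\|^2-4C\|y-w\|.\end{aligned}$$

The first two terms each lose at most $C\|y-w\|$. The third loses at most $\mu\|u-w\|\|y-w\|\le2C\|y-w\|$. Average over $h$, average over $k$ with weights $a_k$, and take the conditional expectation. This gives

$$F(w)-F(u)\le\langle\bar v,w-u\rangle-\frac\mu2\|w-u\|^2+2\lambda C^2/\mu,$$

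which is the claim for fixed $u$. Continuity extends it to all $u$ simultaneously. □

The next lemma is the standard follow-the-leader bound.

**Lemma 3 (One Archived Model).** *Let $w_t\in\Omega$, $\|y_t\|\le2C$, and*

$$h_t(x)=\langle y_t,w_t-x\rangle-\frac\mu4\|w_t-x\|^2.$$

*If $x_t$ maximizes $\sum_{j<t}h_j$ over $\Omega$, then for every $u\in\Omega$,*

$$\sum_{t=1}^n\big(h_t(u)-h_t(x_t)\big)\le\frac{18C^2}\mu(1+\log n).$$

*Proof:* Each $h_t$ is $(\mu/2)$-strongly concave and has gradient norm at most $3C$ on $\Omega$. The optimality conditions for $x_t$ and $x_{t+1}$ give

$$\frac{t\mu}2\|x_{t+1}-x_t\|^2\le\langle\nabla h_t(x_t),x_{t+1}-x_t\rangle,$$

so $\|x_{t+1}-x_t\|\le6C/(t\mu)$. Induction on $n$ gives $\sum_{t\le n}h_t(u)\le\sum_{t\le n}h_t(x_{t+1})$. Now sum the bounds $h_t(x_{t+1})-h_t(x_t)\le18C^2/(t\mu)$. □

The proposal (3) maximizes $\sum_{t\in T_r(g)}\phi_t$. For the analysis only, let $\tilde x_r^{(g)}$ maximize $\sum_{t\in T_r(g)}\psi_t$, using the same fixed point when the sum is empty. This vector is $\mathcal F_g$-measurable.

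**Lemma 4 (Aggregation).** *There is a random variable $Z\ge0$, with $\mathsf P(Z>x)\le\exp(-x)$ for $x\ge0$, such that the following holds almost surely. If $\mathcal R$ is a set of rules of positive prior mass that all start at $s$ and select the same labels on $I=[s,t]$, then for $r\in\mathcal R$,*

$$\sum_{g\in I}\big(\phi_g(x_r^{(g)})+\psi_g(\tilde x_r^{(g)})\big)\le\frac{4C^2}\mu\Big(2\log\frac1{\pi(\mathcal R)}+Z\Big).$$

*Proof:* For a rule that has started, put $y_r=\beta\langle v^{(g)},w^{(g)}-x_r^{(g)}\rangle$. The diameter bound and the choice of $\beta$ give

$$|y_r|\le\frac12,\qquad y_r^2\le\frac{\beta\mu}4\|w^{(g)}-x_r^{(g)}\|^2.$$

Consequently,

$$\exp\big(\beta\phi_g(x_r^{(g)})\big)\le\exp(y_r-y_r^2)\le1+y_r.$$

By (4), $\int_{s\le g}W_r^{(g)}y_r\,d\pi=0$. Rules that have not started keep their weights. Thus $\int W_r^{(g)}d\pi$ is nonincreasing and at most one. Rules in $\mathcal R$ make identical proposals on $I$, so

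$$\beta\sum_{g\in I}\phi_g(x_r^{(g)})\le\log\frac1{\pi(\mathcal R)}.\tag{6}$$

For any $\mathcal F_g$-measurable $x\in\Omega$, Hoeffding's lemma gives

$$\mathbb E\big[\exp(\beta\psi_g(x))\mid\mathcal F_g\big]\le\exp\Big(\Big(\frac{\beta^2C^2}2-\frac{\beta\mu}4\Big)\|w^{(g)}-x\|^2\Big)\le1.$$

Hence

$$Y_t=\int\exp\Big(\beta\sum_{g=s}^t\psi_g(\tilde x_r^{(g)})\Big)d\pi(r)$$

is a nonnegative supermartingale with $Y_0=1$. By Ville's maximal inequality, $Z=\log\max_{0\le t\le G}Y_t$ has the stated tail. Restricting the integral to $\mathcal R$ gives

$$\beta\sum_{g\in I}\psi_g(\tilde x_r^{(g)})\le\log\frac1{\pi(\mathcal R)}+Z.$$

Add this to (6). □

**Completing the proof.** If $N>G$, term (b) exceeds the trivial bound $4R^2G$. Assume therefore that $N\le G$. Fix $I=[s,t]$, and let $u_1,\dots,u_N$ attain $A_N(I)$. Let $\Theta_{i\alpha}$ be an integer nearest to

$$\frac{G\mu}{2C^2}\big(f_\alpha(u_i)-f_\alpha(u_1)\big).$$

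This number lies in $[-G,G]$, because $f_\alpha$ is $C$-Lipschitz and $\operatorname{diam}\Omega\le2C/\mu$.

Let $\mathcal R$ consist of the rules with this $s$, $N$ and $\Theta$ that guess correctly the types of all clients active in $I$. If $N=1$, place no condition on the guesses. These rules select common labels $i(g)$ on $I$. Since $2G+1\le G^2$,

$$\log\frac1{\pi(\mathcal R)}\le2\log G+2S(N-1)\log G+\mathbf 1\{N>1\}K_I\log S.\tag{7}$$

Rounding changes each weighted score by at most $1/2$, so

$$f^{(g)}(u_{i(g)})\le\min_if^{(g)}(u_i)+\frac{2C^2}{\mu G}.\tag{8}$$

Apply Lemma 2 with $u=u_{i(g)}$. On the rounds carrying each label, apply Lemma 3 once to $\phi$ and once to $\psi$. Lemma 4 then gives

$$\sum_{g\in I}\big[F^{(g)}(w^{(g)})-F^{(g)}(u_{i(g)})\big]\le\frac{C^2}\mu\Big(8\log\frac1{\pi(\mathcal R)}+36N(1+\log G)+2\sum_{g\in I}\lambda_g+4Z\Big).\tag{9}$$

This inequality is pathwise, and the same $Z$ serves all choices of $I$, $N$ and $u_i$.

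We have $\sum_g\lambda_g\le1+\log G\le2\log G$. By (7), the right side of (9), together with the total rounding error $2C^2/\mu$ from (8), is at most

$$\frac{C^2}\mu\Big(94\big(1+S(N-1)\big)\log G+8\,\mathbf 1\{N>1\}K_I\log S+4Z\Big).$$

Finally, strong convexity gives

$$\frac\mu2\|w^{(g)}-w^{(g)*}\|^2\le F^{(g)}(w^{(g)})-F^{(g)}(w^{(g)*}).$$

In the exact model, $F^{(g)}=f^{(g)}$, and $Z\le\log(1/\delta)$ with probability at least $1-\delta$. This proves the second assertion. In the sampled model, the points $u_{i(g)}$ are deterministic. Take expectations, apply Lemma 1(1), and use $\mathbb EZ\le1\le\log G$ to obtain (2). □

## C Proof of Corollary 1

Part 1 follows from $A_N=0$.

For part 2, project the centers of the covering balls onto $\Omega$ and use Lemma 1(3). Then

$$\mathcal E\lesssim\kappa\varepsilon^2+(c_0/\varepsilon)^d\,\frac{S\log G}G+\mathcal E_0.$$

Take $\varepsilon=(S\log G/(\kappa G))^{1/(d+2)}$. If this exceeds one, the trivial bound $\mathcal E\le4$ suffices.

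For part 3, choose a maximal $\varepsilon$-separated subset of the observed mixtures in $\ell_1$. For $\varepsilon\le1$, volume comparison in the affine hull of the simplex bounds its size by $(5/\varepsilon)^{S-1}$. Lemma 1(2) gives

$$\mathcal E\lesssim\varepsilon^2+(5/\varepsilon)^{S-1}\frac{S\log G}G+\mathcal E_0.$$

Take $\varepsilon=5(S\log G/G)^{1/(S+1)}$, again using the trivial bound if $\varepsilon>1$. The factor $S^{2/(S+1)}$ is bounded.

For part 4, divide $[G]$ greedily into at most $1+V/\varepsilon$ windows, each of internal path length at most $\varepsilon$. Apply (2) with $N=1$ to each window, comparing with its first population optimum. Lemma 1(2), or Lemma 1(3) for the alternative definition of $V$, gives

$$\mathcal E\lesssim\varepsilon^2+(1+V/\varepsilon)\frac{\log G}G+\frac1D.$$

Take $\varepsilon=(V\log G/G)^{1/3}$. If $V=0$, use a single window. □

## D Proof of Theorem 2

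We work with $\mu=1$, $C=5$, and $\Omega$ the unit ball of $\mathbb R^d$. The general case follows by replacing $\ell(w,z)$ with $\mu a^2\ell(w/a,z)$ and $\Omega$ with $a\Omega$, where $a=C/(5\mu)$. Write $\mathbf e_j$ for the coordinate vectors.

### D.1 Bounded noise

**Lemma 5.** *Let $z$ be uniform on the unit ball, and let $\nu_y$ be the law of $z+(1-\|z\|^2)y$. Suppose $\|y\|,\|y'\|\le1/4$.*

1. $\mathrm{KL}(\nu_y\|\nu_{y'})\le216\|y-y'\|^2$.
2. *Let $d=1$, and let $z'$ be independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. For $a>0$ and $a'\ge1/4$, the laws of $aX+a'z'$ under $X\sim\nu_y$ and $X\sim\nu_{y'}$ have KL divergence at most $300a^2(y-y')^2$.*

*Proof:* The map $T_y(z)=z+(1-\|z\|^2)y$ satisfies $\|T_yz_1-T_yz_2\|\ge\|z_1-z_2\|/2$ on the ball. It fixes the boundary and maps each chord parallel to $y$ onto itself. It is therefore a bijection of the ball, and its inverse $z_y(x)$ is 2-Lipschitz in $y$.

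The Jacobian determinant is $1-2\langle y,z\rangle$. Relative to the uniform law, $\nu_y$ thus has density

$$\big(1-2\langle y,z_y(x)\rangle\big)^{-1}\in[2/3,2].$$

The inner product is $(3/2)$-Lipschitz in $y$, so this density is 12-Lipschitz in $y$. Hence $\mathrm{KL}\le\chi^2\le\frac32\cdot144\|y-y'\|^2$, proving part 1.

For part 2, call the two densities $P$ and $P'$. The square root of the density of $a'z'$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/(4a'^2)\le4\pi^2$. Conditional on $z$, the two laws are translates by at most $a|y-y'|$. Joint convexity of squared Hellinger distance gives

$$\int(\sqrt P-\sqrt{P'})^2\le4\pi^2a^2(y-y')^2.$$

The likelihood ratio of $\nu_y$ to $\nu_{y'}$ is at most 3, and convolution preserves this bound. Therefore $\mathrm{KL}\le\chi^2\le(1+\sqrt3)^2\int(\sqrt P-\sqrt{P'})^2$, which proves the claim. □

### D.2 The hard instances

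The construction has $n$ *hidden* clients, each storing $B$ unknown digits at each of $m$ locations. A further $2d$ *steering* clients move the optimum to a chosen location and cancel the leading digits there. Every digit must then be learned, although only $2m$ models are needed.

**Lemma 6.** *Let $n,m,B\ge1$ and $Q\ge3$ be integers with $nmB\le G$. Assume either individual feedback with $B=1$, or aggregated feedback with $d=e=1$. For every algorithm, there are an instance and a number*

$$E\ge c_d\min\{Gm^{-2/d}Q^{-2B},\ nmB/e\}$$

*such that*

$$\sum_g\mathbb E\|w^{(g)}-w^{(g)*}\|^2\ge\frac E{16},\qquad A_{2m}\le\frac E{(Q-1)^2}.$$

*If $B=1$, there are at most $2m$ distinct optima. The hidden clients may either have $n$ separate disclosed types, or have undisclosed types from a set of size $2^{mB}$.*

*Proof:* **Losses.** Put $h=1/(2d\lceil m^{1/d}\rceil)$. Choose distinct points $x_1,\dots,x_m$ from a rational grid of spacing $h$ in $[-1/(4d),1/(4d)]^d$.

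Fix a smooth function $\chi$, supported in the open ball of radius $1/2$, that equals the first coordinate on the ball of radius $1/4$. Let $c_\chi\ge1$ bound its gradient and Hessian norms. For independent uniform signs $\sigma_{kib}$ and a number $0<\rho\le1/(2c_\chi)$ chosen below, define

$$\theta_{ki}=\rho\sum_{b=1}^B\sigma_{kib}Q^{-b},\qquad H_k(w)=h^2\sum_{i=1}^m\theta_{ki}\,\chi\Big(\frac{w-x_i}h\Big).$$

The supports are disjoint, so $\|\nabla H_k\|\le1/4$ and $\|\nabla^2H_k\|\le1/4$.

With $z$ and $z'$ as in Lemma 5, hidden client $k$ has sample loss

$$\|w\|^2+\langle z,w\rangle+(1-\|z\|^2)H_k(w).$$

Its population loss is $\|w\|^2+\omega H_k(w)$, where $\omega=2/(d+2)$. The steering clients have sample losses $\|w\mp\mathbf e_j\|^2+z'w_1$, for $j\in[d]$. Including these parameters in the data point expresses all of them through one loss $\ell$. Every sample loss is 1-strongly convex and 3-smooth, with gradient norm at most 5 on $\Omega$. Each gradient call uses a fresh sample.

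**Pattern.** Let $J=\lfloor G/(nmB)\rfloor$. There are $B$ phases, each of $nmJ$ rounds. In each round of phase $b$, draw $(k,i)$ uniformly and independently. Client $k$ is the only active hidden client, and has weight $a_b=Q^{b-B}/2$.

The steering clients share the remaining weight so that the weighted sum of their centers $\pm\mathbf e_j$ is

$$x=x_i+\frac{a_b\omega h\rho}2\sum_{b'<b}\sigma_{kib'}Q^{-b'}\,\mathbf e_1.$$

This is possible because $\|x\|_1\le1/2\le1-a_b$: use the positive and negative parts of $x$ as weights, and split the remainder equally between $\pm\mathbf e_1$.

Up to a constant, the objective is $\|w-x\|^2+a_b\omega H_k(w)$. Within distance $h/4$ of $x_i$, its gradient is $2(w-x)+a_b\omega h\theta_{ki}\mathbf e_1$. Set $\varepsilon=\omega h\rho Q^{-B}/4$. The gradient vanishes at

$$w^{(g)*}=x_i-\varepsilon\Big(\sigma_{kib}+\sum_{b'>b}\sigma_{kib'}Q^{b-b'}\Big)\mathbf e_1.\tag{10}$$

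This point lies within $3\varepsilon/2<h/4$ of $x_i$, so it is the minimizer. Fill any rounds after the last phase with steering clients whose joint optimum is $x_1+\varepsilon\mathbf e_1$.

Put $E=nmBJ\varepsilon^2$. The inner sum in (10) has absolute value at most $1/(Q-1)$, and the objective is quadratic with Hessian $2I$ within $h/4$ of $x_i$. The $2m$ models $x_i\pm\varepsilon\mathbf e_1$ therefore give $A_{2m}\le E/(Q-1)^2$. When $B=1$, they include every optimum.

**Information.** Fix a round $g$ of phase $b$, and condition on all digits of levels other than $b$. Through phase $b$, the pattern does not depend on the remaining signs $\sigma=(\sigma_{kib})_{k,i}$. Let $P_\sigma$ be the law of the history before round $g$, including the algorithm's random seed. Let $\sigma^{ki}$ be $\sigma$ with entry $(k,i)$ flipped.

This flip affects a gradient answer only if client $k$ is active and the query lies in the $i$th bump. Each answer is therefore affected by at most one of the $nm$ flips. That flip changes $\nabla H_k$ by at most $2c_\chi h\rho Q^{-b}$.

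For individual feedback, apply Lemma 5(1) with $B=1$. For aggregated feedback in phase $b'\le b$, apply Lemma 5(2) with $a=a_{b'}$. Here one steering client has weight at least $1/4$, and the other only adds independent noise. In both cases, the conditional KL divergence of the answer is at most

$$c'_d\,\varepsilon^2Q^{-2(b-b')},$$

where $c'_d$ depends only on $d$. The chain rule and a geometric sum yield

$$\frac1{nm}\sum_{k,i}\mathrm{KL}(P_\sigma\|P_{\sigma^{ki}})\le2c'_d\,eJ\varepsilon^2.\tag{11}$$

Consider the largest $\rho\le1/(2c_\chi)$ for which the right side is at most $1/2$, and choose a rational $\rho$ between half this value and this value. Since $nmBJ\ge G/2$, this gives the stated lower bound on $E$.

**Testing.** The pair drawn in round $g$ is independent of the digits and the earlier history. For each $(k,i)$, consider the model the algorithm would announce if that pair were drawn. The sign of $-\langle w^{(g)}-x_i,\mathbf e_1\rangle$ is then a test for $\sigma_{kib}$. Its error probability is at least

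$$\tfrac12\big(1-\mathbb E_\sigma\mathrm{TV}(P_\sigma,P_{\sigma^{ki}})\big).$$

By (11), Pinsker's inequality and Jensen's inequality, the average error probability over $(k,i)$ is at least $1/4$. By (10), an error forces $\|w^{(g)}-w^{(g)*}\|\ge\varepsilon/2$. Each of the $nmBJ$ rounds thus contributes at least $\varepsilon^2/16$ in expectation. Some fixed choice of digits and pairs attains the total $E/16$.

Finally, disclosing a separate type for each hidden client reveals no digit. If the types are undisclosed, they can instead be identified with the $2^{mB}$ possible digit arrays. □

### D.3 Choice of parameters

For part 1, take $d=1$ and fix $Q\ge3$ with $\gamma/(Q-1)^2\le1/32$. Whenever $2m\le N$, Lemma 6 gives

$$\sum_g\mathbb E\|w^{(g)}-w^{(g)*}\|^2\ge\gamma A_N+E/32.$$

We use two choices of parameters.

- Take $n=S-2$ disclosed hidden clients, $m=\lfloor N/2\rfloor$, and $B=\lfloor\frac18\log_QG\rfloor$. For sufficiently large $c'$, we have $B\ge1$, $nm^3\le G^{1/2}$ and $B\le Q^B\le G^{1/8}$. Thus $Gm^{-2}Q^{-2B}\ge nmB$, and $E\gtrsim SN\log G/\log Q$.
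- If $K\ge1$, take $n=K$ undisclosed hidden clients, $m=1$, and $B=\lfloor\log_2(S-2)\rfloor$. There are at most $2^B+2\le S$ types. Since $Q^{2B}\le S^{2\log_2Q}$, sufficiently large $c'$ ensures $GQ^{-2B}\ge KB$. Thus $E\gtrsim K\log S$.

The larger of the two bounds is at least half their sum, which proves part 1.

For part 2, take $d=B=1$, $Q=3$, $n=S-2$ and $m=\lfloor N/2\rfloor$. The condition $G\ge SN^3$ gives $E\gtrsim SN/e$.

For part 3, take $B=1$, $Q=3$, $n=S-2d\ge S/2$ and $m=\lfloor(G/n)^{d/(d+2)}\rfloor$. Then $nm\le G$, and $E\ge c_dG(S/G)^{2/(d+2)}/e$ after adjusting $c_d$. □

**Transfer to the sampled model.** All weights in the construction are rational, so they can be realized by arbitrarily large fresh datasets in each round. As the sizes grow, the probability that any sample is drawn twice tends to zero, uniformly over algorithms. By (5) and strong convexity, $\mathbb E\|w^{(g)*}-u^{(g)*}\|^2\le R^2/D^{(g)}$ also tends to zero. We may project the announced models onto $\Omega$, so all squared gaps are at most $4R^2$. Coupling the two experiments until the first repeated sample therefore gives the same lower bounds in the sampled model, with smaller constants.
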